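# Trading running time for data in privacy-preserving logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Monteleoni showed that logistic regression in $d$ dimensions can be made $\epsilon$-differentially private at a cost of about $dB/(\epsilon_g\epsilon)$ examples, where $B$ bounds the norm of the competing classifier and $\epsilon_g$ is the excess loss. Random projection replaces $d$ by $B^2/\epsilon_g$. To our knowledge, no efficient algorithm with pure privacy improves on the smaller of these two bounds.

We improve both, using predictors that are not linear. Our first algorithm divides the dimension-free cost by $\sqrt s$, in time $2^s$ times a polynomial. This gives an asymptotic improvement in polynomial time. Our second algorithm divides the original cost by nearly $\tau$, for any $\tau\le\sqrt d$, in time $n^{O(\tau^2)}\mathrm{poly}(d)$ at constant confidence. This gives a polynomial improvement in subexponential time. For $B\le\sqrt d$, both tradeoffs end at the optimal cost, up to logarithmic factors. We also prove that a method which fits a linear combination of features chosen in advance needs exponentially many features to obtain a large saving.

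## 1 Introduction

Logistic regression is often trained on personal records, and differential privacy [14] limits what the trained model reveals about any one of them. The price is a larger training set. This paper asks how much of that price can be paid in computation instead.

Our starting point is the main learning guarantee of Chaudhuri and Monteleoni [9, Theorem 4]. Let $w_0$ be a classifier of norm at most $B$. Their method, objective perturbation, has loss within $\epsilon_g$ of that of $w_0$, with probability $1-\delta$, once

$$n> C\max\left(\frac{B^2}{\epsilon_g^2},\ \frac{d\log(d/\delta)\,B}{\epsilon_g\,\epsilon}\right).$$

We call the second expression the *privacy term*. In its numerator, $d$ counts the parameters released, and $B$ bounds the effect of the parameters on the loss of one example. These two quantities need not be multiplied. A few parameters already determine the predictions coarsely. If we release those first, the remaining parameters can be restricted to making small corrections, which are cheaper to protect. The difficulty is that this restriction destroys convexity.

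We give two ways of controlling the resulting non-convexity, each with an adjustable running time. The table lists the privacy terms. Logarithmic factors have been dropped from the first two rows only.

| Method | Privacy term, in units of $B/(\epsilon_g\epsilon)$ | Time |
|---|---|---|
| Objective perturbation and successors [9, 10, 6, 2] | $d$ | polynomial |
| The same after random projection, as in [1] | $B^2/\epsilon_g$ | polynomial |
| **Algorithm 1** (Theorem 5), $s\le B^2/\epsilon_g$ | $B^2/(\epsilon_g\sqrt s)$ | $2^s\cdot$ polynomial |
| **Algorithm 2** (Theorem 4) | $d\log(2\tau)/\tau+\tau\log^3(4n/\delta)$ | $(2n/\delta)^{O(\tau^2)}\cdot$ polynomial |
| Lower bound for $B\le\sqrt d$ (Theorem 6) | $\sqrt{\min(d,B^2/\epsilon_g)}$ | any |

In polynomial time, Algorithm 1 saves a factor of order $\sqrt{\log(B/\epsilon_g)}$, and Algorithm 2 makes the coefficient of $d$ an arbitrarily small constant. When the other parameters are polynomial in $d$, Algorithm 2 replaces $d$ by $\tilde O(d^{1-c})$ in time $\exp(\tilde O(d^{2c}))$, for every $0<c\le1/2$.

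Privacy is pure throughout, and we make no assumption on the distribution beyond those of [9]. There are two limitations. The output is not a linear classifier, although it can be evaluated in polynomial time. Also, we do not obtain a polynomial saving in polynomial time. Theorem 7 shows that no method using polynomially many predetermined features can obtain one.

### 1.1 Overview and related work

**Privacy and learning.** The privacy proof in [9] omits a Jacobian factor. Chaudhuri, Monteleoni and Sarwate [10] repaired it, and their bound also has a factor $\log(1/\delta)$ in the first term. Later work on convex losses under pure privacy [6, 2, 23] keeps a privacy term linear in $d$. This is optimal for general convex losses over a ball [6], but that lower bound does not cover nonlinear predictors.

Under the weaker notion of approximate privacy, rates with $\sqrt d$ or with no dependence on $d$ are known [18, 26, 1]. Combining the projection argument of Arora *et al.* [1] with a pure algorithm gives the second row of the table, which we regard as known.

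For classification with a margin, [25, 5] obtain pure privacy by searching a net after projection. Applied to a truncated logistic loss, such a search has privacy term $\tilde O(\min(d,B^2/\epsilon_g)/(\epsilon_g\epsilon))$, and takes time exponential in the whole projected dimension. Up to logarithms, that term is below the endpoints of our tradeoffs only when $B>\sqrt d$.

**Additional related work.** The closest precedents for our tradeoffs concern noisy halfspaces, without privacy. Long and Servedio [21] gain the square root of a logarithm in noise tolerance using majorities of random halfspaces. Birnbaum and Shalev-Shwartz [7], and Diakonikolas, Kane and Manurangsi [13], trade time for approximation ratio.

Our tools also have earlier sources:

- Algorithm 1 uses an identity of Grothendieck [16] and greedy approximation [3]. A private Frank–Wolfe method appears in [27].
- Chaining has been used for private query release [8] and for online regression [15]. Scoring a short description by its best completion also underlies [11].
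- Algorithm 2 uses Zhang's perceptron cover [28]. It also enumerates a few directions of negative curvature, as in [19].
- Theorem 7 adapts the polynomial method used for kernel lower bounds in [12].

## 2 Sensitivity at several scales

A database consists of $n$ examples $(x_i,y_i)$, with $x_i\in\mathbf R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The loss is $\ell(y,t)=\log(1+e^{-yt})$. It is convex and 1-Lipschitz in $t$, with second derivative at most $1/4$. For a real-valued predictor $f$, we write $L(f)$ for its expected loss and $\hat L(f)$ for its average loss on the database. A vector $w$ is identified with the predictor $w\cdot x$.

The learner knows a bound $B\ge1$, as the choice of regularization in [9] also requires. We set $\mathcal W=\{w:\|w\|\le B\}$, and take $\epsilon,\epsilon_g,\delta\in(0,1]$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $[t]_\gamma$ for $t$ clipped to $[-\gamma,\gamma]$. Running times count operations on real numbers, and are in expectation over the algorithm's coins.

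**Privacy Definition.** Two databases are neighbors if they differ in one example.

**Definition 1** A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]$ for all neighbors $S,S'$ and all events $E$.

Privacy parameters add under adaptive composition. For databases differing in $m$ examples, the factor becomes $e^{m\epsilon}$.

The exponential mechanism [24] samples with probability, or density, proportional to $e^{-\epsilon Q_S/\Delta}$, for a score $Q_S$. It is $\epsilon$-differentially private if, for all neighbors, the values of $Q_S-Q_{S'}$ lie in an interval of length $\Delta$.

We apply this mechanism in stages. Let $s=2^J$, and divide the coordinates of $a\in\{\pm1\}^s$ into levels. Level 0 is coordinate 1, and level $j\ge1$ consists of coordinates $2^{j-1}+1,\dots,2^j$.

**Definition 2** A score $Q_S(a)$ has *sensitivities* $\Delta_0,\dots,\Delta_J$ if the following holds for all neighbors and every $j$. Once the levels below $j$ are fixed, the values of $Q_S-Q_{S'}$ lie in an interval of length $\Delta_j$.

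The procedure $\mathrm{Select}(Q,\epsilon)$ sets $\epsilon_j=\frac\epsilon7\,2^{-(J-j)/4}$. For $j=0,\dots,J$, it picks the signs of level $j$ with probability proportional to $e^{-\epsilon_jQ_j/\Delta_j}$. Here $Q_j$ is the minimum of $Q$ over the levels above $j$, with the lower levels as already chosen.

**Lemma 1** *$\mathrm{Select}(Q,\epsilon)$ is $\epsilon$-differentially private. Its output satisfies $Q(a)-\min Q=\sum_jZ_j$, where $Z_j\ge0$ and, for all $u\ge0$,*
$$\Pr\big[Z_j>(\Delta_j/\epsilon_j)(2^j+u)\big]\le e^{-u}.$$

PROOF: If $Q_S-Q_{S'}$ lies in an interval throughout a set, then so does the difference of their minima over any subset. Thus stage $j$ is $\epsilon_j$-differentially private, and $\sum_j\epsilon_j\le\epsilon$.

Let $Z_j$ be the chosen value of $Q_j$ minus its least available value. These differences telescope. Stage $j$ has at most $e^{2^j}$ options, and an option with gap $z$ has probability at most $e^{-\epsilon_jz/\Delta_j}$. $\square$

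## 3 A Greedy Algorithm

We first represent linear functions by signs. Let $R=\sinh(\pi/2)B$, so that $R^2\le5.3B^2$. To draw a *feature*, pick an odd positive integer $m$ with probability $(\pi/2)^m/(m!\sinh(\pi/2))$. Then pick independent standard Gaussian vectors $g_1,\dots,g_m$, and set
$$b(x)=R\,\|x\|\prod_{i=1}^m\mathrm{sgn}(g_i\cdot x).$$

**Lemma 2** (Grothendieck [16]) *For each $w\in\mathcal W$, there is a random sign $a$, jointly distributed with $b$, such that $\mathbf E[a\,b(x)]=w\cdot x$ for all $x$.*

PROOF: Let $a$ be $(-1)^{(m-1)/2}\prod_i\mathrm{sgn}(g_i\cdot w)$, times an independent sign of mean $\|w\|/B$. The cases $w=0$ and $x=0$ are immediate. Otherwise let $\rho$ be the cosine of the angle between $w$ and $x$. Then $\mathbf E[\mathrm{sgn}(g_i\cdot w)\,\mathrm{sgn}(g_i\cdot x)]=\frac2\pi\arcsin\rho$. Summing over $m$ gives $\|w\|\|x\|\sin(\arcsin\rho)$. $\square$

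We call this sign *matched* to $w$. Matched signs appear only in the analysis.

Given independent features $b_1,\dots,b_s$, signs $a\in\{\pm1\}^s$ and thresholds $\gamma_0,\dots,\gamma_J$, define

$$A_j(x)=2^{-j}\sum_{l\le2^j}a_lb_l(x),\qquad A_{-1}=0,\qquad \phi_a(x)=\sum_{j=0}^J\big[A_j(x)-A_{j-1}(x)\big]_{\gamma_j}. \tag{1}$$

Write $\Gamma_j=\sum_{i\ge j}\gamma_i$. Once the levels below $j$ are fixed, $\phi_a(x)$ is confined to an interval of length $2\Gamma_j$, for every $x$.

**Algorithm 1** (parameters $s=2^J$ and $T$):

1. Set $f_0=0$ and $\gamma_j=3R\,2^{-j/2}\sqrt{J-j+1}$.
2. For $t=1,\dots,T$, let $\eta_t=2/(t+1)$, draw $s$ fresh features, and form the functions $\phi_a$. Define
$$Q(a)=n\hat L\big((1-\eta_t)f_{t-1}+\eta_t\phi_a\big).$$
Run $\mathrm{Select}(Q,\epsilon/T)$ with $\Delta_j=4\eta_t\Gamma_j$ to obtain $a$, and set $f_t=(1-\eta_t)f_{t-1}+\eta_t\phi_a$.
3. Output $f_T$.

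**Theorem 1** *Algorithm 1 is $\epsilon$-differentially private, and runs in time $2^s\,\mathrm{poly}(n,d,s,T)$.*

PROOF: Fix the features and the earlier rounds. When the levels below $j$ are fixed, the loss of one example ranges over an interval of length $2\eta_t\Gamma_j$. Replacing an example removes one such term and adds another, so the stated sensitivities are valid. Privacy follows from Lemma 1 and composition. Each round is carried out by tabulating the $2^s$ scores. $\square$

The essential point is that the clipping in (1) introduces no bias.

**Lemma 3** *Use the thresholds of Algorithm 1, and match the signs $a_l$ independently to $w\in\mathcal W$. Then for $\|x\|\le1$, the variable $\phi_a(x)$ has mean $w\cdot x$ and variance at most $9R^2/s$.*

PROOF: The variables $\xi_l=a_lb_l(x)$ are independent and identically distributed in $[-R,R]$, with mean $w\cdot x$. Level 0 is never clipped. For $j\ge1$, the difference $A_j-A_{j-1}$ is the average of the $2^{j-1}$ independent symmetric variables $(\xi_{l+2^{j-1}}-\xi_l)/2$. Its clipped value is therefore symmetric too, which gives the mean.

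By Hoeffding's inequality,
$$\Pr\big[|A_j-A_{j-1}|>u\big]\le2\exp\big(-2^ju^2/(4R^2)\big). \tag{2}$$
Integrating (2), the amount removed by clipping level $j$ has second moment at most $8R^22^{-j}e^{-9(J-j+1)/4}$. The square roots of these bounds sum to at most $2R/\sqrt s$. The standard deviation of $A_J$ is at most $R/\sqrt s$. The triangle inequality in $L_2$ completes the proof. $\square$

**Learning Performance.** Since the variance falls as $1/s$, we need $s$ times fewer rounds than with single features. Each round is only $\sqrt s$ times as costly in privacy.

**Lemma 4** *For every database and every $w_0\in\mathcal W$,*
$$\mathbf E\,\hat L(f_T)\le\hat L(w_0)+\frac{24B^2}{sT}+\frac{CB\sqrt s\,T}{n\epsilon}.$$

The proof is in the appendix. This bound takes no advantage of a small dimension. For that we need a second algorithm.

## 4 A Sampling Algorithm

We now use one function $\phi_a$ as a coarse predictor, and allow a vector $w$ to correct it by a small amount. Fix an integer $1\le\tau\le n$, and set
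$$h=B/\tau,\qquad\Lambda=10\log(4n/\delta),\qquad\gamma_j=2R\sqrt{\Lambda/2^j}.$$
Let $s=2^J$ lie in $[11\tau^2\Lambda,\,22\tau^2\Lambda)$.

Let $\sigma$ be the odd function with derivative $\sigma'(t)=\min\{1,(5-|t|/h)_+\}$. Thus $\sigma(t)=t$ for $|t|\le4h$, we have $|\sigma|\le4.5h$ everywhere, and $\sigma'$ is $(1/h)$-Lipschitz. With $\bar\phi_a=[\phi_a]_B$, define
$$t_{a,w}(x)=w\cdot x-\bar\phi_a(x),\qquad f_{a,w}(x)=\bar\phi_a(x)+\sigma(t_{a,w}(x)).$$
The predictor $f_{a,w}$ equals $w\cdot x$ wherever $w\cdot x$ is within $4h$ of the coarse prediction. We charge for disagreement through
$$q_{a,w}(x)=\Big(|\sigma(t_{a,w}(x))|+\frac{h\|w\|^2}{B^2}-2h\Big)_+,\qquad P(a,w)=\sum_iq_{a,w}(x_i).$$
Our objectives are
$$F_\kappa(a,w)=n\hat L(f_{a,w})+\kappa P(a,w).$$

For $w\in\mathcal W$, the penalty $q$ lies in $[0,3.5h]$ and is 3-Lipschitz in $w$. It vanishes when $|t_{a,w}|\le h$. The quadratic sits inside the penalty so that every example which adds negative curvature also adds regularization.

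Let $\mathcal G$ be the set of points of $[-B,B]^d$ whose coordinates are multiples of $h/(n\sqrt d)$.

**Algorithm 2** (parameter $\tau$):

1. Draw $s$ features. For each $a\in\{\pm1\}^s$, deterministically compute a number $Q(a)$ with
$$0\le Q(a)-\min_{w\in\mathcal W}F_2(a,w)\le2h.$$
2. Run $\mathrm{Select}(Q,\epsilon/2)$ with $\Delta_j=4\Gamma_j+36h$ to obtain $a$.
3. Consider the following ideal experiment. Sample a point of $\mathcal W$ with density proportional to $\exp(-\epsilon F_1(a,\cdot)/(100h))$, and round each coordinate toward zero to reach $\mathcal G$. With probability $\delta/10$, replace the result by a uniform point of $\mathcal G$. Draw $w\in\mathcal G$ with probabilities within a factor $e^{\pm\epsilon/8}$ of those in this experiment.
4. Output $f_{a,w}$.

The rounding and mixing in Step 3 are a standard way to keep privacy pure when the sampler is approximate.

**Theorem 2** *Algorithm 2 is $\epsilon$-differentially private.*

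PROOF: Fix the features and the levels below $j$. As $w\in\mathcal W$ and the other signs vary, one example's contribution to $F_2$ ranges over an interval of length at most $2\Gamma_j+9h+7h$. For neighbors, the difference of the minima over $w$ therefore ranges over an interval of length $4\Gamma_j+32h$. The errors in Step 1 add $4h$. By Lemma 1, Step 2 is $(\epsilon/2)$-differentially private.

With $a$ fixed, one example's contribution to $F_1$ ranges over an interval of length $12.5h$. Hence the ideal experiment is $(\epsilon/4)$-differentially private. The approximation in Step 3 adds $2\cdot\epsilon/8$. $\square$

Steps 1 and 3 involve a non-convex function of $d$ variables. The next lemma reduces them to convex problems whose number does not depend on $d$.

**Lemma 5** *Fix $a$ and $\kappa\in\{1,2\}$. We can list $N=(2n)^{O(\tau^2)}$ pairs $(K,G)$, in time $N\cdot\mathrm{poly}(n,d,s)$, with the following properties.*

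1. *$K\subseteq\mathcal W$ is convex, and contains a known ball of radius $h/2$.*
2. *$G$ is convex on $K$, and $G\ge F_\kappa(a,\cdot)$ there.*
3. *Each $w\in\mathcal W$ has a pair with $w\in K$ and $G(w)\le F_\kappa(a,w)+h$.*

PROOF: We begin with the perceptron cover [28]. Given $w\in\mathcal W$ and $0<r\le B$, start from $u=0$. While some $i$ has $|(w-u)\cdot x_i|>r$, add $r\,\mathrm{sgn}((w-u)\cdot x_i)\,x_i$ to $u$, and project onto $\mathcal W$. Each step reduces $\|w-u\|^2$ by more than $r^2$. Enumerating all possible sequences of steps gives a set $\mathcal U_r\subseteq\mathcal W$ with
$$|\mathcal U_r|\le(2n+1)^{B^2/r^2},\qquad \min_{u\in\mathcal U_r}\max_i|(w-u)\cdot x_i|\le r\quad\text{for all }w\in\mathcal W. \tag{3}$$

For $u\in\mathcal U_h$, let $K_u=\{w\in\mathcal W:\max_i|(w-u)\cdot x_i|\le h\}$. These sets cover $\mathcal W$. The set $K_u$ contains the ball of radius $h/2$ about $(1-h/(2B))u$.

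Fix $u$, and let $O=\{i:|t_{a,u}(x_i)|\ge3h\}$. If $i\notin O$, then $|t_{a,w}(x_i)|\le4h$ on $K_u$, so example $i$ contributes a convex function.

If $i\in O$, then $t=t_{a,w}(x_i)$ has constant sign on $K_u$, and $|t|\ge2h$. The contribution of example $i$ is then
$$\ell\big(y_i,\bar\phi_a(x_i)+\sigma(t)\big)\pm\kappa\sigma(t)+\kappa h\|w\|^2/B^2-2\kappa h.$$
Since $\ell$ is convex and 1-Lipschitz, the sum of the first two terms is a supremum of functions $\lambda\sigma(t)+\text{const}$ with $|\lambda|\le2\kappa$. It therefore becomes convex on adding $\kappa(w\cdot x_i)^2/h$.

Put $\Sigma=|O|^{-1}\sum_{i\in O}x_ix_i^T$, with $\Sigma=0$ if $O$ is empty. We have shown that on $K_u$,
$$F_\kappa(a,w)=(\text{a convex function})+\frac{\kappa|O|}{h}\,w^T(\tau^{-2}I-\Sigma)\,w.$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\tau^{-2}$. Since $\Sigma$ has trace at most 1, the rank of $\Pi$ is at most $\tau^2$, and $\Sigma\preceq\tau^{-2}I+\Pi$. Consequently, for every $z$, the function
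$$G_{u,z}(w)=F_\kappa(a,w)+\frac{2n}{h}\|\Pi w-z\|^2$$
is convex on $K_u$.

In an orthonormal basis of the range of $\Pi$, let each coordinate of $z$ run over the multiples of $h/(\tau\sqrt{2n})$ in $[-B,B]$. There are at most $(2\tau^2\sqrt{2n}+1)^{\tau^2}$ such points. For each $w\in\mathcal W$, one of them makes the added term at most $h$. The pairs $(K_u,G_{u,z})$ form the required list. $\square$

**Theorem 3** *Algorithm 2 can be implemented in time $(2n/\delta)^{O(\tau^2)}\,\mathrm{poly}(d,1/\epsilon)$.*

The proof uses rejection sampling from a mixture of log-concave densities, and is in the appendix.

**Other Applications.** The analysis of Algorithm 2 uses only that $\ell(y,\cdot)$ is convex, 1-Lipschitz and efficiently computable. In the concentration bounds one first subtracts $\ell(y,0)$. Theorems 2–4 therefore also hold for non-differentiable losses, such as the hinge and absolute losses.

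## 5 Learning Guarantees

We first bound the penalized training loss of Algorithm 2.

**Lemma 6** *For every database and every $w_0\in\mathcal W$, with probability at least $1-3\delta/5$, Algorithm 2 chooses $w\in\mathcal W$ and*
$$F_{1/2}(a,w)\le n\hat L(w_0)+\frac{CB}{\epsilon}\Big(\frac{d\log(2\tau)}{\tau}+\tau\Lambda^2\Big).$$

The penalty that remains in $F_{1/2}$ pays for the extra freedom of the nonlinear predictor.

**Lemma 7** *Fix the features, and draw the examples independently from the data distribution. With probability at least $1-\delta/5$, all $a\in\{\pm1\}^s$ and $w\in\mathcal W$ satisfy*
$$nL(f_{a,w})\le F_{1/2}(a,w)+CB\big(\sqrt{n\log(2/\delta)}+\tau\Lambda^3\big).$$

Both lemmas are proved in the appendix. Together they give our main theorem.

**Theorem 4** *Let $\|w_0\|\le B$, let $\tau\ge1$ be an integer, and draw the examples independently from the data distribution. If*
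$$n\ge C\max\left(\frac{B^2\log(2/\delta)}{\epsilon_g^2},\ \ \frac{B}{\epsilon_g\epsilon}\Big(\frac{d\log(2\tau)}{\tau}+\tau\log^3\frac{4n}{\delta}\Big)\right),$$
*then with probability at least $1-\delta$, the output of Algorithm 2 has expected loss at most $L(w_0)+\epsilon_g$.*

PROOF: The hypothesis implies $\tau\le n$. By Hoeffding's inequality, $\hat L(w_0)\le L(w_0)+CB\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta/5$. Together with Lemmas 6 and 7, this shows that with probability at least $1-\delta$,
$$L(f_{a,w})-L(w_0)\le CB\sqrt{\frac{\log(2/\delta)}n}+\frac{CB}{n\epsilon}\Big(\frac{d\log(2\tau)}\tau+\tau\Lambda^3\Big).$$
The hypothesis makes the right side at most $\epsilon_g$. $\square$

The corresponding guarantee for the greedy algorithm does not involve $d$.

**Theorem 5** *Let $\|w_0\|\le B$, let $s\le B^2/\epsilon_g$ be a power of two, and set $T=\lceil50B^2/(s\epsilon_g)\rceil$. Draw the examples independently from the data distribution. If*
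$$n\ge C\max\left(\frac{B^2\log^3(2s)}{\epsilon_g^2},\ \frac{B^3}{\sqrt s\,\epsilon_g^2\,\epsilon}\right),$$
*then the output of Algorithm 1 satisfies $\mathbf E\,L(f_T)\le L(w_0)+\epsilon_g$.*

PROOF: Fix the features. The output is a convex combination, with fixed weights, of one function $\phi_a$ from each round. In any round, the $j$th summand of (1) ranges over at most $2^{2^j}$ functions, each bounded by $\gamma_j$.

A class of $M$ functions bounded by $\gamma$ has Rademacher complexity at most $\gamma\sqrt{2\log(M)/n}$. Summing over $j$, the class of possible outputs has Rademacher complexity at most $CB(J+1)^{3/2}/\sqrt n$. By symmetrization and contraction [4], $\mathbf E[L(f_T)-\hat L(f_T)]$ is at most twice this amount, and hence at most $\epsilon_g/4$.

The two error terms in Lemma 4 are at most $\epsilon_g/2$ and $\epsilon_g/4$. For the second we use $T\le51B^2/(s\epsilon_g)$. $\square$

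Taking $s$ of order $\log(2B^2/\epsilon_g)$ gives a polynomial-time algorithm whose privacy term is
$$O\left(\frac{B^3}{\epsilon_g^2\,\epsilon\,\sqrt{\log(2B^2/\epsilon_g)}}\right).$$

Theorem 5 can be converted to a high-probability guarantee. We may assume $L(w_0)\le\log2$, since $0\in\mathcal W$. By Markov's inequality, one run has excess loss at most $2\epsilon_g$ with probability at least $\epsilon_g/3$. Score each run by its loss on a separate validation sample, with Laplace noise. Repeat, stopping after each run with probability $\epsilon_g\delta/12$, and keep the run with the best score. Liu and Talwar [20] prove that this procedure is $3\epsilon$-differentially private whenever one scored run is $\epsilon$-differentially private.

The predictors are bounded by $H=CB\sqrt{\log(2s)}$. Thus $C\big(H^2/\epsilon_g^2+H/(\epsilon_g\epsilon)\big)\log(2/(\epsilon_g\delta))$ validation examples make all scores accurate to $\epsilon_g$, with probability at least $1-\delta/2$. A good run occurs with probability at least $1-\delta/4$. When both happen, the excess loss is at most $4\epsilon_g$.

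## 6 Limits of the Tradeoff

In this section $\epsilon_g\le1/200$ and $k=\min(d,\lfloor B^2/(100\epsilon_g)\rfloor)$. Call a predictor *accurate* if its loss is at most $\min_{w\in\mathcal W}L(w)+\epsilon_g$.

The first bound is a routine adaptation of the coordinatewise arguments in [26, 1]. We include it to locate the end of the tradeoff.

**Theorem 6** *Let $1\le B\le\sqrt d$. Suppose that, for every distribution, an $\epsilon$-differentially private algorithm outputs an accurate predictor with probability at least $2/3$. Then $n\ge cB\sqrt k/(\epsilon_g\epsilon)$.*

The privacy terms of Theorem 4 with $\tau=\lceil\sqrt d\rceil$, and of Theorem 5 with the largest $s$, together match this bound up to logarithmic factors.

The second bound addresses the exponential cost of the saving.

**Theorem 7** *Let $B=1$. Suppose that an algorithm draws a linear space $\mathcal V$ of functions, of dimension at most $M$, independently of the data. Suppose that its output is $\epsilon$-differentially private and, for every distribution, is an accurate member of $\mathcal V$ with probability at least $2/3$. Then*
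$$n\ge\frac{c\,k}{\epsilon_g\,\epsilon\,\log(2Mk)}.$$

Algorithm 1 outputs a member of such a space, with $M=T2^s$. So for $B=1$ and $d\ge1/\epsilon_g$, a saving by a factor $\tau$ with $C\log k\le\tau\le\sqrt k$ requires $2^{\Omega(\tau)}$ predetermined features, while $2^{O(\tau^2)}$ suffice. Both theorems are proved in the appendix.

## 7 Conclusion

The privacy term of Chaudhuri and Monteleoni can be reduced without weakening privacy or restricting the distribution. A saving by a factor of about $\tau$ costs time exponential in $\tau^2$, up to logarithms, and only polynomial in the dimension.

Two questions are left unanswered here. The first is whether the exponent $\tau^2$ can be lowered to $\tau$, which Theorem 7 permits. The second is whether features learned from the data allow a polynomial saving in polynomial time.

## Appendix

PROOF: (Of Lemma 4) We have $\Gamma_j\le CB\,2^{-j/2}\sqrt{J-j+1}$. By Lemma 1, the expected value of $Q(a)-\min Q$ in round $t$ is at most
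$$\sum_j\frac{\Delta_j}{\epsilon_j}(2^j+1)\le\frac{C\eta_tB\sqrt s\,T}{\epsilon}\sum_{r\ge0}2^{-r/4}\sqrt{r+1}\le\frac{C\eta_tB\sqrt s\,T}{\epsilon}.$$

The minimum of $Q$ is at most its value at signs matched to $w_0$. For any bounded random variable $X$, we have $\mathbf E\,\ell(y,X)\le\ell(y,\mathbf EX)+\mathrm{Var}(X)/8$. The features are fresh, so Lemma 3 and convexity give
$$\mathbf E\big[\tfrac1n\min Q\mid f_{t-1}\big]\le(1-\eta_t)\hat L(f_{t-1})+\eta_t\hat L(w_0)+6\eta_t^2B^2/s.$$

Let $e_t=\mathbf E\hat L(f_t)-\hat L(w_0)$. Combining the two bounds and multiplying by $t(t+1)$ gives
$$t(t+1)e_t\le(t-1)t\,e_{t-1}+\frac{24B^2}{s}+2t\,\frac{CB\sqrt s\,T}{n\epsilon}.$$
Sum over $t$, and divide by $T(T+1)$. $\square$

PROOF: (Of Theorem 3) We use the following known results. Let $K\subseteq\mathcal W$ be a convex body with an efficient separation oracle, containing a known ball of radius $r$. Let $g$ be efficiently computable, convex and $\lambda$-Lipschitz on $K$. In time polynomial in $d$, $B/r$, $\lambda B$, $1/\zeta$ and $\log(1/\eta)$, one can do each of the following:

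- minimize $g$ over $K$ to within $\zeta$, deterministically [17];
- estimate $\int_Ke^{-g}$ to within a factor $e^{\pm\zeta}$, with probability $1-\eta$ [22];
- sample to within total variation distance $\eta$ of the density proportional to $e^{-g}$ on $K$ [22].

We apply these to the pairs of Lemma 5, with $g=G/h$ or $g=\beta G$, where $\beta=\epsilon/(100h)$. In both cases $B/r$ and $\lambda B$ are polynomial in $n$.

For Step 1, take $\kappa=2$. Minimize each $G$ to within $h$, and let $Q(a)$ be the least value found. There are $2^s=(2n/\delta)^{O(\tau^2)}$ choices of $a$. Step 2 only reads this table.

For Step 3, take $\kappa=1$ and $\eta=\epsilon\delta/(160|\mathcal G|)$. Estimate all the integrals $\int_Ke^{-\beta G}$ to within $e^{\pm\epsilon/32}$, with total failure probability $\eta/3$. Choose a pair with probability proportional to its estimate, and sample $w$ from its density. Accept $w$ with probability
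$$\frac{e^{-\beta(F_1(a,w)+h)}}{\sum_{(K,G):\,w\in K}e^{-\beta G(w)}}.$$
By Lemma 5, this number lies in $[1/(2N),1]$. With accurate estimates and exact samples, the accepted point has density within a factor $e^{\pm\epsilon/16}$ of the ideal density.

Allow $\lceil2N\log(3/\eta)\rceil$ trials, and return 0 if all are rejected. Run the sampler so that its errors over all trials total at most $\eta/3$. The result is then within total variation distance $\eta$ of a distribution whose density is within $e^{\pm\epsilon/16}$ of the ideal one.

After rounding and mixing, both of these distributions give every point of $\mathcal G$ probability at least $\delta/(10|\mathcal G|)$. The additive error $\eta$ thus amounts to a factor of at most $1+\epsilon/16$ in either direction. The total factor is within $e^{\pm\epsilon/8}$, as required. $\square$

PROOF: (Of Lemma 6) Since $J+1\le s\le22n^2\Lambda$ and $\Lambda e^{-\Lambda}\le(\delta/(4n))^5$, we have $2n(J+1)e^{-\Lambda}\le\delta/10$.

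*A good coarse predictor exists.* Let $a^0$ consist of signs matched to $w_0$. Level 0 is never clipped. By (2), any other level is clipped at a given $x_i$ with probability at most $2e^{-\Lambda}$. By Hoeffding's inequality,
$$\Pr\big[|A_J(x_i)-w_0\cdot x_i|>h\big]\le2e^{-sh^2/(2R^2)}\le2e^{-\Lambda}.$$
Clipping to $[-B,B]$ cannot increase the distance to $w_0\cdot x_i$. So with probability at least $1-\delta/10$, we have $|t_{a^0,w_0}(x_i)|\le h$ for all $i$. In that case $F_2(a^0,w_0)=n\hat L(w_0)$.

*Step 2 finds a nearly as good one.* We have $\Delta_j\le CB\sqrt{\Lambda/2^j}$. Apply Lemma 1 with $u=\Lambda$. With probability at least $1-\delta/10$,
$$Q(a)-\min Q\le\frac{CB\sqrt\Lambda}{\epsilon}\big(\sqrt s+s^{1/4}\Lambda\big)\le\frac{CB\tau\Lambda^2}{\epsilon}.$$
Fix the chosen $a$, drop it from the notation, and let $w^*$ minimize $F_2$ on $\mathcal W$. On the two events above,
$$F_2(w^*)\le n\hat L(w_0)+CB\tau\Lambda^2/\epsilon. \tag{4}$$

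*Step 3 loses little.* Put $\theta=1/(32\tau)$. For $w\in\mathcal W$, let $w'=(1-\theta)w^*+\theta w$. We claim that
$$F_1(w')\le(1-\theta)F_1(w^*)+\theta F_1(w)+\tfrac14\big(P(w)+P(w^*)\big). \tag{5}$$

We check this one example at a time. If $|t|\le4h$ at both $w$ and $w^*$, then the example's contribution is convex on the segment between them. Otherwise its penalties at $w$ and $w^*$ sum to at least $2h$. Its contribution is 4-Lipschitz, and the segment has length at most $2B$. So the convexity inequality fails by at most $16B\theta=h/2$. This proves (5).

Set $\beta=\epsilon/(100h)$ and $\Xi=\frac2\beta\big(d\log\frac1\theta+\log\frac{10}\delta\big)$. Let
$$\mathcal B=\{w\in\mathcal W:F_{1/2}(w)>F_2(w^*)+\Xi\}.$$
For $w\in\mathcal B$, we have $F_1(w)-F_1(w^*)>\Xi+\frac12P(w)+P(w^*)$. Since $1-\theta\ge1/2$, inequality (5) gives $F_1(w)-F_1(w')\ge\Xi/2$.

The map $w\mapsto w'$ sends $\mathcal W$ into itself, with Jacobian $\theta^d$. Therefore
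$$\int_{\mathcal W}e^{-\beta F_1}\ge\theta^de^{\beta\Xi/2}\int_{\mathcal B}e^{-\beta F_1},$$
and the ideal density gives $\mathcal B$ probability at most $\delta/10$.

Rounding keeps a point in $\mathcal W$, and changes $F_{1/2}$ by at most $4h$. Allowing for the mixing and for the factor $e^{\epsilon/8}\le2$, Step 3 returns $w\in\mathcal W$ with $F_{1/2}(w)\le F_2(w^*)+\Xi+4h$, except with probability $2\delta/5$. Combining this with (4) proves the lemma. $\square$

PROOF: (Of Lemma 7) Write
$$\ell(y,f_{a,w}(x))=\ell(y,w\cdot x)+e_{a,w}(x,y).$$
The class $\mathcal W$ has Rademacher complexity at most $B/\sqrt n$. Hence, by [4], with probability at least $1-\delta/10$, every $w\in\mathcal W$ satisfies $L(w)-\hat L(w)\le CB\sqrt{\log(2/\delta)/n}$.

It remains to treat $e=e_{a,w}$. This function satisfies $|e|\le2B$, and vanishes wherever $|t_{a,w}|\le4h$. Denote the examples by $z_i$, and draw an independent second sample $z_1',\dots,z_n'$. Let $k_*=\lceil\log_2n\rceil$. We show that, except with probability $(k_*+1)e^{-\Lambda}$, all $(a,w)$ satisfy
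$$\sum_i\big(e(z_i')-e(z_i)\big)\le\tfrac12P(a,w)+CB\tau\Lambda^3. \tag{6}$$

This suffices. For any fixed $e$, Chebyshev's inequality gives $\sum_ie(z_i')\ge n\mathbf Ee-3B\sqrt n$ with probability at least $1/2$. Thus the probability that some $(a,w)$ has
$$n\mathbf Ee-\sum_ie(z_i)>\tfrac12P(a,w)+CB\tau\Lambda^3+3B\sqrt n$$
is at most $2(k_*+1)e^{-\Lambda}\le\delta/10$.

To prove (6), condition on the unordered pairs $\{z_i,z_i'\}$. The remaining randomness is an independent fair swap within each pair. Let $m=m(a,w)$ count the pairs that contain a point with $|t_{a,w}|>4h$.

*Covers.* For $0<r\le B$, we construct a set $\mathcal N_r$ of parameters, independent of the swaps, with $\log|\mathcal N_r|\le CB^2\Lambda/r^2$. Every $(a,w)$ has a representative in $\mathcal N_r$ which changes each of $w\cdot x$ and $\bar\phi_a(x)$ by at most $r$, at all $2n$ points.

For $w$, use (3) with $2n$ points. For $a$, take the least $j$ with $2\Gamma_j\le r$, where $\Gamma_{J+1}=0$. Keep one sign vector for each setting of the levels below $j$. By minimality of $j$, those levels contain at most $CB^2\Lambda/r^2$ signs.

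Passing to the representative changes $t_{a,w}$ by at most $2r$. Since $0\le\sigma'\le1$, it changes $f_{a,w}$ by at most $r$, and hence $e$ by at most $2r$.

*The penalty controls $m$.* For a member of $\mathcal N_{h/4}$, let $m'$ count the pairs that contain a point with $|t|>3.5h$. By Hoeffding's inequality, at least $m'/4$ such points fall in the first sample, except with probability $e^{-m'/8}$. By a union bound, this holds for all members with $m'\ge C\tau^2\Lambda$, except with probability $e^{-\Lambda}$.

If the member represents $(a,w)$, then $m\le m'$. Moreover, each of these points has $|t_{a,w}|>3h$, and so $q_{a,w}\ge h$. Thus all $(a,w)$ satisfy
$$hm\le4P(a,w)+CB\tau\Lambda. \tag{7}$$

*Chaining.* Let $r_k=B2^{-k}$ for $0\le k\le k_*$. Take the values of $e$ for the representative in $\mathcal N_{r_k}$, and shrink each toward zero by $2r_k$, stopping at zero. Call the resulting vector $e^{(k)}$. Then $e^{(0)}=0$, we have $|e^{(k)}-e|\le4r_k$, and $e^{(k)}$ vanishes wherever $e$ does.

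The increment $e^{(k)}-e^{(k-1)}$ has entries of size at most $12r_k$, and is supported on at most $m$ pairs. It is one of at most $\exp(CB^2\Lambda/r_k^2)$ possible vectors. Apply Hoeffding's inequality to each possible vector, using its own Euclidean norm. Except with probability $e^{-\Lambda}$, the $k$th increment then contributes at most $CB\sqrt{m\Lambda}$ to the left side of (6), for all $(a,w)$.

The remainder $e-e^{(k_*)}$ contributes at most $8B$. So the left side of (6) is at most
$$CBk_*\sqrt{m\Lambda}+8B\le hm/8+CB\tau\Lambda^3.$$
Now (7) gives (6). $\square$

PROOF: (Of Theorem 6) The hypotheses give $k\ge B^2$. Set $\theta=B/\sqrt k\le1$ and $p=100\epsilon_g/\theta^2\le1$. Let $x$ equal each of the first $k$ basis vectors $e_j$ with probability $p/k$, and let $x=0$ otherwise. Draw $y$ from the logistic model with $w_0=\theta v$, where $v\in\{\pm1\}^k$ is uniform.

The conditional excess loss of any $f$ is nonnegative at every point. If $v_jf(e_j)\le0$, then by Pinsker's inequality it is at least $\frac12\tanh^2(\theta/2)\ge\theta^2/10$ at $e_j$. An accurate predictor therefore has $v_jf(e_j)\le0$ for at most a tenth of the indices.

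Flipping $v_j$ changes the distribution of one example by at most $p\theta/(2k)$ in total variation. On databases differing in $m$ examples, the output distributions are within total variation distance $\epsilon m$. By coupling, flipping $v_j$ changes the output distribution by at most $n\epsilon p\theta/(2k)$.

Suppose this is at most $1/100$. Then each index has $v_jf(e_j)\le0$ with probability at least $0.49$. So more than a tenth of the indices do, with probability at least $0.39$. This contradicts the hypothesis. Hence $n\ge k/(50\epsilon p\theta)=B\sqrt k/(5000\,\epsilon_g\epsilon)$. $\square$

PROOF: (Of Theorem 7) Let $D$ be the least odd integer with $D\ge9$ and $6DMk\,2^{-D/2}\le10^{-4}$. Then $D=O(\log(2Mk))$. If $k<16D$, the claim follows from Theorem 6. So assume $k\ge16D$.

*A signed measure.* By Bernstein's inequality, polynomials $g$ of degree at most $3D$ satisfy $|g'(0)|\le6D\max_{[-1/2,1/2]}|g|$. By the Hahn–Banach theorem, there is a signed measure $\nu_0$ on $[-1/2,1/2]$, of total variation at most $6D$, with $\int g\,d\nu_0=g'(0)$ for all such $g$.

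Let $W(\rho)=(\mathrm{Ch}_D(2\rho)/(2D\rho))^2$, where $\mathrm{Ch}_D$ is the Chebyshev polynomial of degree $D$. This is an even polynomial of degree $2D-2$, with $W(0)=1$. On the interval it satisfies $0\le W\le\min\{1,(2D\rho)^{-2}\}$. Hence $\nu=W\nu_0$ satisfies
$$\|\nu\|\le6D,\qquad\int\rho^2\,d|\nu|\le\frac16,\qquad\int\rho^j\,d\nu=\mathbf 1_{j=1}\quad(0\le j\le D).$$

*The distributions.* Put $\lambda=20\epsilon_g$ and $p=\lambda\|\nu\|\le\lambda k$. Identify $z\in\{\pm1\}^k$ with the point $x=z/\sqrt k$. For $v\in\{\pm1\}^k$, draw an example as follows.

- With probability $2\lambda k$, take $z$ and $y$ independent and uniform.
- With probability $p$, draw $\rho$ from $|\nu|/\|\nu\|$. Let $y$ be the sign of $\nu$ at $\rho$, and let $z$ have independent coordinates with mean vector $\rho v$.
- Otherwise, take $x=0$ and $y$ uniform.

Write $\ell(y,t)=\log2-yt/2+\psi(t)$, where $\psi(t)=\log\cosh(t/2)\le t^2/8$. Then
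$$L(v/\sqrt k)\le\log2-\frac\lambda2+\frac18\Big(2\lambda+\lambda+\frac\lambda6\Big)\le\log2-\frac\lambda{10}.$$
So an accurate $f$ has $L(f)\le\log2-\lambda/20$.

*For most $v$, nonlinear features do not help.* Norms and expectations over $z$ now refer to the uniform distribution on the cube. Restrict $\mathcal V$ to the cube, and take an Auerbach basis $(\varphi_j)$ for the $L_1$ norm. This means that $\|\varphi_j\|_1=1$, and that every $f\in\mathcal V$ has coefficients of size at most $\|f\|_1$.

The set $\mathcal Z=\{z:\sum_j|\varphi_j(z)|>2^{D/2}\}$ has measure at most $M2^{-D/2}$. Write $\tilde f$ for $f$ set to zero on $\mathcal Z$. Then $\|\tilde\varphi_j\|_2\le2^{D/4}$.

Let $U_\rho g(v)$ be the mean of $g(z)$ when $z$ has independent coordinates with mean vector $\rho v$. The operator $U_\rho$ multiplies the Fourier coefficients of degree $j$ by $\rho^j$. Thus
$$\int U_\rho g(v)\,d\nu=\mathbf E_z[(v\cdot z)g(z)]+\mathcal Rg(v),$$
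where $\mathcal R$ is a linear operator of $L_2$ norm at most $6D2^{-D}$.

For uniform $v$, each of the quantities
$$\int U_\rho\mathbf 1_{\mathcal Z}(v)\,d|\nu|\qquad\text{and}\qquad\sum_j|\mathcal R\tilde\varphi_j(v)|$$
has mean at most $10^{-4}$. Call $v$ *typical* if both are at most $1/200$. For every $\mathcal V$, at least 96% of the vectors $v$ are typical.

*An accurate predictor reveals $v$.* Put $\Psi=\mathbf E_z\psi(f(z))$ and $u=\mathbf E_z\big[z\,[f(z)]_2\big]$. The vector $u$ depends only on $f$. We use the elementary bounds $|t-[t]_2|\le2\psi(t)$ and $[t]_2^2\le10\psi(t)$. With Bessel's inequality and $|v\cdot z|\le k$, they give
$$\|f\|_1\le2+2\Psi,\qquad\|u\|^2\le10\Psi,\qquad\mathbf E_z[(v\cdot z)\tilde f(z)]\le u\cdot v+2k\Psi+10^{-4}.$$

Let $v$ be typical, and let $f\in\mathcal V$ be accurate. In $\log2-L(f)$, examples of the first kind contribute $-2\lambda k\Psi$, and those of the third kind contribute at most zero. An example of the second kind contributes at most $\log2$ if it lies in $\mathcal Z$, and at most $yf(z)/2$ otherwise. Dividing by $\lambda$, we obtain
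$$\frac1{20}\le-2k\Psi+\frac1{200}+\frac12\Big(u\cdot v+2k\Psi+10^{-4}+\frac{2+2\Psi}{200}\Big).$$
Hence $u\cdot v\ge\frac1{20}+k\Psi$, and therefore
$$u\ne0\quad\text{and}\quad u\cdot v\ge\sqrt{k/50}\,\|u\|. \tag{8}$$
Since $\mathcal V$ is independent of $v$, event (8) has probability at least $2/3-0.04>0.6$ when $v$ is uniform.

*Privacy forbids this.* Replace every example of the second kind by $(0,1)$. The resulting database is independent of $v$. By Hoeffding's inequality, the output on that database satisfies (8) with probability at most $e^{-k/100}$.

With probability at least $0.9$, at most $10pn$ examples were replaced. Privacy therefore gives
$$0.6\le0.1+e^{10pn\epsilon}e^{-k/100}.$$
As $k\ge144$, this implies $10pn\epsilon\ge k/200$. Finally $p\le120\,\epsilon_gD$, and the theorem follows. $\square$
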